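\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\SPD}{\mathrm{SPD}}
\newcommand{\SPSD}{\mathrm{SPSD}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\title{A Liouville theorem for the Brockett cost\\ and the symplectic eigenvalues of a Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
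\maketitle

\begin{abstract}
The minimal value of the symplectic Brockett cost function is a weighted sum of symplectic eigenvalues. Evaluated at the Hessian of a convex function, it defines a fully nonlinear elliptic operator that is invariant under the symplectic group. We prove that if all $n$ weights are positive, then a convex $C^2$ function on $\R^{2n}$ for which this operator is constant is a quadratic polynomial, provided that its Hessian is positive definite at one point. No growth condition is imposed. The same conclusion holds for every concave operator whose corresponding sublevel set has bounded symplectic eigenvalues. For $n=1$, the Brockett case is J\"orgens' theorem on the Monge--Amp\`ere equation. For $n\ge2$, examples show that none of the three conditions (concavity, the bound on the sublevel set, and definiteness at one point) can be omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}
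Let $J=J_{2n}=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$. A matrix $X\in\R^{2n\times2k}$ is \emph{symplectic} if $X^TJ_{2n}X=J_{2k}$. By Williamson's theorem \cite{Will36}, every symmetric positive-definite (spd) matrix $M\in\R^{2n\times 2n}$ satisfies
\begin{equation}\label{eq:will}
S^TMS=\diag(D,D),\qquad D=\diag(d_1,\ldots,d_n),\quad 0<d_1\le\cdots\le d_n,
\end{equation}
for some square symplectic matrix $S$. The numbers $d_j=d_j(M)$ are the \emph{symplectic eigenvalues} of $M$. They are the frequencies of the Hamiltonian system $\dot x=JMx$. Since $\pm\mathrm{i}d_j$ are the eigenvalues of $M^{1/2}JM^{1/2}$, they extend continuously to positive-semidefinite matrices (see also \cite{SonSt22}), and
\begin{equation}\label{eq:dn}
d_n(M)=\|M^{1/2}JM^{1/2}\|.
\end{equation}

Hiroshima \cite{Hiro06} and Bhatia and Jain \cite{BhatJ15} expressed $d_1+\cdots+d_k$ as the minimum of a trace over symplectic matrices, a formula that underlies several numerical methods \cite{SonAGS21,WangXL26}. Son \cite{Son25} inserted weights $0<\nu_1<\cdots<\nu_k$ into the trace, described the stationary points of the resulting \emph{Brockett cost function}, and computed its minimal value:
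\begin{equation}\label{eq:brockett}
\calB_\nu(M):=\frac12\inf_{X^TJ_{2n}X=J_{2k}}\tr(\tilde NX^TMX)=\nu_kd_1(M)+\cdots+\nu_1d_k(M),
\end{equation}
where $\tilde N=\diag(\nu_1,\ldots,\nu_k,\nu_1,\ldots,\nu_k)$. The determinant has a description of the same kind,
\[
(\det M)^{1/(2n)}=\frac1{2n}\inf_{\det X=1}\tr(X^TMX),
\]
which turns the Monge--Amp\`ere equation $\det\nabla^2u=1$ into a Bellman equation \cite{Kry80}. In the same way, \eqref{eq:brockett} shows that
\begin{equation}\label{eq:brockettPDE}
\calB_\nu(\nabla^2u)=\text{const}
\end{equation}
is a concave elliptic equation for convex functions $u$, with the symplectic group in place of the special linear group. A central result on the Monge--Amp\`ere equation is the theorem of J\"orgens, Calabi, and Pogorelov \cite{Jor54,Cal58,Pog72}: its convex solutions on the whole space are quadratic polynomials. We ask whether symplectic eigenvalues have the same rigidity. For equal weights, this is the question whether a convex Hamiltonian must be quadratic when the frequencies of its linearization have the same sum at every point.

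For $n=1$ the two groups coincide, and the answer is J\"orgens' theorem. For $n\ge2$, we are not aware of any earlier study of \eqref{eq:brockettPDE}, and the usual proofs of such Liouville theorems do not apply. The Evans--Krylov theory \cite{CafC95} requires uniform ellipticity, whereas \eqref{eq:brockettPDE} bounds neither $\nabla^2u$ nor the ellipticity ratio. Pogorelov's argument maps the sublevel sets of $u$ to nearly round ones by symmetries of the equation, and by \eqref{eq:will} the symplectic group is too small for this. The theorems of Bao, Chen, Guan, and Ji \cite{BaoCGJ03}, which assume quadratic growth, and of Chang and Yuan \cite{ChaY10} concern particular smooth functions of the ordinary eigenvalues. For distinct weights, $\calB_\nu$ is not even differentiable.

In this paper we answer the question in every dimension. Our results are the following.
\begin{itemize}
\item[(i)] Let $F$ be concave on the positive-semidefinite matrices, and let $d_n$ be bounded on $\{F\le\gamma\}$. If $u\in C^2(\R^{2n})$ is convex and $F(\nabla^2u)=\gamma$, then $u$ is a quadratic polynomial or $\det\nabla^2u\equiv0$ (Thm.~\ref{thm:main}). No invariance or smoothness of $F$ is needed.
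\item[(ii)] This conclusion holds for \eqref{eq:brockettPDE} with $k$ positive weights if and only if $k=n$ (Cor.~\ref{cor:brockett} and Rem.~\ref{rem:sharp}).
\item[(iii)] If $u\in C^2(\R^{2n})$ has an spd Hessian everywhere and $\sum_jd_j(\nabla^2u)^p$ is constant for some $0<|p|\le1$, then $u$ is quadratic (Cor.~\ref{cor:power}).
\end{itemize}
In even dimensions, the theorem of J\"orgens, Calabi, and Pogorelov is the formal limit $p\to0$ of (iii). For $n\ge2$ it is not a consequence of our results, and we do not use it.

The proof rests on one observation. The coefficient matrices of the linearized equation obey an uncertainty inequality, which bounds the Poisson bracket of two functions by their energies, and every second derivative of $u$ is the Poisson bracket of two solutions of the linearized equation. From this we obtain a global bound on $\nabla^2u$. The same inequality then lets us steer the associated diffusion along any line, which determines $u$ at infinity. Several tools are classical: controlled diffusions for Monge--Amp\`ere equations \cite{Gav77,Kry80}, John ellipsoids of sublevel sets, the exhaustion function $x^T\nabla u$ (cf.\ \cite{JosX01}), and change of measure as a route to Harnack inequalities \cite{ArnTW06}.

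Section~\ref{sec:prelim} collects the matrix facts and constructs the diffusion. Section~\ref{sec:main} contains the main theorem, its proof, and its consequences. Section~\ref{sec:concl} concludes the paper.

\paragraph{Notation}
We write $\SPD(2n)$ and $\SPSD(2n)$ for the sets of symmetric positive-definite and positive-semidefinite $2n\times2n$ matrices, and $\preceq$ for the Loewner order. The Euclidean, spectral, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$, and $|x|_P=(x^TPx)^{1/2}$. The Poisson bracket is $\{\xi,\zeta\}=\nabla\xi^TJ\nabla\zeta$, and $w^+=\max(w,0)$. The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n$ and on the solution $u$.

\section{Preliminaries}\label{sec:prelim}
We use the minimal value of the Brockett cost in the following form.

\begin{theorem}[{\cite[section 3]{Son25}}; see also \cite{LianL24}]\label{thm:son}
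Formula \eqref{eq:brockett} holds for all $M\in\SPSD(2n)$, $1\le k\le n$, and $0\le\nu_1\le\cdots\le\nu_k$.
\end{theorem}

In \cite{Son25}, $M$ is spd and the weights are positive and distinct. The general case follows by approximation from above, since the infimum is nondecreasing and upper semicontinuous in $(\nu,M)$.

\begin{lemma}\label{lem:matrix}
\leavevmode
\begin{itemize}
\item[i)] If $f:[0,\infty)^n\to\R$ is continuous, symmetric, concave, and nondecreasing in each variable, then $M\mapsto f(d_1(M),\ldots,d_n(M))$ is concave on $\SPSD(2n)$.
\item[ii)] If $M\in\SPD(2n)$ and $M\succeq pp^T+qq^T$, then $d_n(M)\ge|p^TJq|$.
\item[iii)] For $P,Q\in\SPD(2n)$, there are nonsingular matrices $T=[e_1,\ldots,e_{2n}]$ and $T'=[e_1',\ldots,e_{2n}']$ such that $\|(T')^{-1}\|=\|T\|$, $(\det T)^4=\det P/\det Q$, and
\[
|e_i|_Q\,|Je_i|_{P^{-1}}=1=|e_i'|_P\,|Je_i'|_{Q^{-1}},\qquad i=1,\ldots,2n.
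\]
\end{itemize}
\end{lemma}
\begin{proof}
For i), let $M$ be spd and $d=(d_1(M),\ldots,d_n(M))$. Take a supergradient $g\ge0$ of $f$ at $d$, and let $\nu$ be its increasing rearrangement. By the symmetry of $f$ and Thm.~\ref{thm:son},
\[
f(d_1(M'),\ldots,d_n(M'))\le f(d)-g^Td+\calB_\nu(M')\quad\text{for all }M'.
\]
The rearrangement inequality gives equality at $M'=M$. The right-hand side is concave, being an infimum of affine functions. This proves concavity on $\SPD(2n)$, and continuity extends it to $\SPSD(2n)$.

For ii), write $[p,q]=M^{1/2}V$ with $\|V\|\le1$ and use \eqref{eq:dn}.

For iii), diagonalize $Q$ and $J^TP^{-1}J$ by a common congruence. Scale the columns so that $T^TQT=\Delta$ and $T^TJ^TP^{-1}JT=\Delta^{-1}$ with $\Delta$ diagonal. Inverting these identities shows that $T'=JT^{-T}$ satisfies $(T')^TPT'=\Delta$ and $(JT')^TQ^{-1}JT'=\Delta^{-1}$. All claims follow.
\end{proof}

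From now until the end of the proof of Thm.~\ref{thm:main}, $F:\SPSD(2n)\to\R$ is concave, and $\gamma\in\R$ and $\Lambda>0$ satisfy
\begin{equation}\label{eq:cond}
d_n(M)\le\Lambda\quad\text{for all }M\in\SPD(2n)\text{ with }F(M)\le\gamma.
\end{equation}
Moreover, $u\in C^2(\R^{2n})$ is a convex solution of $F(\nabla^2u)=\gamma$ whose Hessian is spd at some point. After a translation and the subtraction of an affine function, this point is the origin, $u(0)=0$, and $\nabla u(0)=0$. Replacing $u$ by $u/(2\Lambda)$ and $F$ by $F(2\Lambda\,\cdot)$, we may also assume $\Lambda=1/2$. We write
\[
y(x)=\nabla u(x),\qquad M(x)=\nabla^2u(x),\qquad z(x)=x^Ty(x),\qquad v(x)=z(x)-u(x).
\]
Convexity and $M(0)\succ0$ give, for all $x$ and $x'$,
\begin{equation}\label{eq:young}
0\le u\le z,\qquad 0\le v\le z,\qquad y(x)^Tx'\le u(x')+v(x),\qquad u(x)\ge c|x|\ \text{ if }|x|\ge1.
\end{equation}

The coefficient matrices of the linearized equation are collected in a set $\calA(x)$. It consists of all $A\in\SPSD(2n)$ with $\tr A=1$ such that, with $\alpha:=\tr(AM(x))$,
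\begin{align}
\tr(AM(x'))&\ge\alpha&&\text{for all }x'\in\R^{2n},\label{eq:support}\\
\alpha\,|p^TJq|&\le|p|_A\,|q|_A&&\text{for all }p,q\in\R^{2n}.\label{eq:unc}
\end{align}
Condition \eqref{eq:unc} is the uncertainty inequality. By scaling $p$ and $q$, it is equivalent to the family of inequalities $2\alpha\,p^TJq\le|p|_A^2+|q|_A^2$, which are linear in $A$. Hence each $\calA(x)$ is compact and convex, and $\calA$ has a closed graph.

\begin{lemma}\label{lem:process}
The sets $\calA(x)$ are nonempty. For every $x_0\in\R^{2n}$, there is a filtered probability space with a Brownian motion $W_t$ and adapted processes $x_t$, $A_t$ such that $x_t$ starts at $x_0$ and
\[
dx_t=(2A_t)^{1/2}\,dW_t,\qquad A_t\in\calA(x_t)\ \text{ for almost all }t.
\]
Every such process satisfies $dy(x_t)=M(x_t)\,dx_t$.
\end{lemma}
\begin{proof}
If $M(x)$ is singular, take $A=aa^T$ with a unit vector $a$ in its kernel, so that $\alpha=0$. Otherwise, let $B$ be a supergradient of $F$ at $M(x)$ and put $b=\tr(BM(x))$. Then $\tr(BM(x'))\ge b$ for all $x'$. By \eqref{eq:cond}, we also have $\tr(BM')>b$ for every spd $M'$ with $d_n(M')>1/2$. Taking $M'=I+aa^T$ with arbitrary $a$ shows that $B\succeq0$ and $B\ne0$. If $p^TJq=1$, Lem.~\ref{lem:matrix}(ii) allows the choice $M'=(\frac12+\varepsilon)(pp^T+qq^T)+\varepsilon I$, and $\varepsilon\to0$ gives $|p|_B^2+|q|_B^2\ge2b$. Thus $B/\tr B\in\calA(x)$.

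The process is obtained by the usual compactness argument. Define $x^k_t$ by freezing, on each interval $[j/k,(j+1)/k)$, the element $A^k_t$ of least Frobenius norm in $\calA(x^k_{j/k})$; this is a Borel selection. As $\tr A^k_t=1$, the laws of $(x^k_t,\int_0^tA^k_r\,dr)$ are tight. For a limit $(x_t,\Gamma_t)$, the process $x_t$ is a martingale with quadratic variation $2\Gamma_t$, and $\Gamma$ is Lipschitz. Since $\calA$ is upper semicontinuous with convex values, the distance from $(\Gamma_{t+\delta}-\Gamma_t)/\delta$ to $\calA(x_t)$ tends to zero with $\delta$. Hence $A_t:=\dot\Gamma_t\in\calA(x_t)$ for almost all $t$, and \cite[Thm.~3.4.2]{KarS91} provides $W$.

Finally, fix a vector $e$ and let $\zeta_s=(u(\cdot+se)-u)/s$ for $s>0$. By It\^o's formula and \eqref{eq:support}, the process $\zeta_s(x_t)-\int_0^t\nabla\zeta_s^T\,dx$ is nondecreasing. As $s\to0$, we have $\zeta_s\to e^Ty$ in $C^1$ on compact sets, so $e^Ty(x_t)-\int_0^te^TM\,dx$ is nondecreasing. The same holds for $-e$, and therefore this process is constant.
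\end{proof}

Since $|x_t|^2-2t$ is a martingale, exit times from bounded sets have finite mean. We call $\phi$ \emph{regular} if $\phi(x)=\Phi(x,y(x))$, where $\Phi$ is of class $C^2$ near the graph of $y$. By Lem.~\ref{lem:process}, It\^o's formula applies to such functions and reads
\[
d\phi(x_t)=\nabla\phi(x_t)^Tdx_t+\calL\phi\,dt.
\]
Relations involving the drift $\calL\phi$ are understood to hold along the processes of Lem.~\ref{lem:process}, with $A=A_t$ and $\alpha=\tr(A_tM(x_t))$. We have $\calL\phi=\tr(A\nabla^2\phi)$ if $\phi\in C^2$, the chain rule
\[
\calL\Psi(\phi_1,\ldots,\phi_m)=\sum_i\partial_i\Psi\,\calL\phi_i+\sum_{i,j}\partial_i\partial_j\Psi\,\nabla\phi_i^TA\nabla\phi_j,
\]
and
\begin{equation}\label{eq:drifts}
\calL x=\calL y=0,\qquad\calL u=\calL v=\alpha,\qquad\calL z=2\alpha.
\end{equation}
A \emph{subsolution} is a locally uniform limit of regular functions with nonnegative drift. By \eqref{eq:support}, second differences of $u$ have nonnegative drift. Hence $\tr(PM(x))$ is a subsolution for every $P\in\SPSD(2n)$. Lastly, the linear function $\xi_e(x)=(Je)^Tx$ satisfies
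\begin{equation}\label{eq:bracket}
\{\xi_e,\zeta\}=e^T\nabla\zeta,\qquad\text{and in particular}\qquad\{\xi_e,e^Ty\}=e^TMe.
\end{equation}

\section{Main results}\label{sec:main}
Our goal is the following theorem.

\begin{theorem}\label{thm:main}
Let $F:\SPSD(2n)\to\R$ be concave and satisfy \eqref{eq:cond} for some $\gamma\in\R$ and $\Lambda>0$. Let $u\in C^2(\R^{2n})$ be a convex function with $F(\nabla^2u)=\gamma$ on $\R^{2n}$. If $\nabla^2u$ is positive definite at one point, then $u$ is a quadratic polynomial.
\end{theorem}

We show in turn that $M$ grows sublinearly in $z$, that $M$ is bounded, and that $u$ grows in each direction as fast as its second derivatives permit. The first two steps use an estimate for subsolutions that are dominated by Poisson brackets. It is essential that the ratio of the two scales enters only through its logarithm.

\begin{lemma}\label{lem:bracket}
Let $H\ge2h>0$. Let $Z\ge h+z$ be regular with $\calL Z=\kappa\alpha$ for a constant $\kappa>0$, and put $U=\{Z<H\}$. Let $w$ be a subsolution, and let $\xi_i,\zeta_i$ be finitely many regular functions with nonnegative drift. Assume that on $U$, for some constants $\lambda\ge0$ and $a_i,b_i>0$,
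\[
w\le\lambda Z+\sum_i|\{\xi_i,\zeta_i\}|,\qquad|\xi_i|\le a_iZ,\qquad|\zeta_i|\le b_iZ.
\]
Then, with $C$ depending only on $\kappa$,
\[
\frac{w(x)}{Z(x)}\le C\Bigl(\lambda+\sum_ia_ib_i\Bigr)\log\frac Hh+\frac1H\sup_Uw^+\qquad\text{for all }x\in U.
\]
\end{lemma}
\begin{proof}
Start the process at $x$, and let $\tau$ be its exit time from the bounded set $U$. Put
\[
\beta_t=\exp\Bigl(-\int_0^t\frac{\kappa\alpha}Z\,dr\Bigr),\qquad\calL'=\calL-\frac{\kappa\alpha}Z,
\]
so that $\beta\phi$ has drift $\beta\calL'\phi$ for regular $\phi$. Since $\calL'Z=0$, we have $\E\beta_\tau=Z(x)/H$. Consequently,
\begin{equation}\label{eq:resolvent}
w(x)\le\frac{Z(x)}H\sup_Uw^++\E\int_0^\tau\beta\,\frac{\kappa\alpha w}Z\,dt.
\end{equation}
Indeed, this holds for regular functions with nonnegative drift, and it passes to locally uniform limits.

Now let $\phi$ be regular with $\calL\phi\ge0$ and $|\phi|\le Z$ on $U$, and put $r=(\phi+Z)/Z\in[0,2]$. The chain rule gives
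\begin{align*}
\calL'\Bigl(Z\log\frac Zh\Bigr)&=\kappa\alpha+\frac{|\nabla Z|_A^2}Z,\\
\calL'\frac{(\phi+Z)^2}Z&=2r\,\calL\phi+2r(1-r)\kappa\alpha+\frac2Z\,|\nabla\phi+(1-r)\nabla Z|_A^2.
\end{align*}
As $2r(1-r)\ge-4$ and $|1-r|\le1$, the function $\Phi=5Z\log(Z/h)+(\phi+Z)^2/Z$ satisfies
\[
\calL'\Phi\ge\kappa\alpha+\frac{|\nabla\phi|_A^2}Z,\qquad0\le\Phi\le\Bigl(5\log\frac Hh+4\Bigr)Z\qquad\text{on }U.
\]
It follows that
\begin{equation}\label{eq:energy}
\E\int_0^\tau\beta\Bigl(\kappa\alpha+\frac{|\nabla\phi|_A^2}Z\Bigr)dt\le\E\bigl[\beta_\tau\Phi(x_\tau)\bigr]\le\Bigl(5\log\frac Hh+4\Bigr)Z(x).
\end{equation}
By \eqref{eq:unc}, we have $\alpha w\le\lambda\alpha Z+\sum_i|\nabla\xi_i|_A|\nabla\zeta_i|_A$. Insert this into \eqref{eq:resolvent}, and apply the Cauchy--Schwarz inequality and \eqref{eq:energy} with $\phi=\xi_i/a_i$ and $\phi=\zeta_i/b_i$.
\end{proof}

To apply the lemma, we need bounds on $x$ and $y$. The sublevel set $\Omega_h=\{u\le h\}$ is a convex body with the origin in its interior, but we do not yet know that it is roughly symmetric. We therefore use both
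\[
K_h=\Omega_h\cap(-\Omega_h)\qquad\text{and}\qquad\hat K_h=\conv\bigl(\Omega_h\cup(-\Omega_h)\bigr),
\]
and write $\|\cdot\|_K$ for the norm with unit ball $K$. By John's theorem, there are $P_h,Q_h\in\SPD(2n)$ with
\[
|x|_{P_h}\le\|x\|_{K_h}\le\sqrt{2n}\,|x|_{P_h},\qquad|x|_{Q_h}\le\|x\|_{\hat K_h}\le\sqrt{2n}\,|x|_{Q_h}.
\]

\begin{lemma}\label{lem:sections}
For every $h>0$, the following hold with $C$ depending only on $n$.
\begin{itemize}
\item[i)] $|x|_{Q_h}\le(h+z)/h$ and $|y|_{P_h^{-1}}\le C(h+z)$.
\item[ii)] There is a regular function $Z_h\ge h+z$ with $\calL Z_h=16n\alpha$ and $Z_h(0)=8nh$ such that $\|x\|_{K_h}\le Z_h/h$ and $|y|_{Q_h^{-1}}\le CZ_h$.
\item[iii)] $d_n(P_h)\le C/h$.
\end{itemize}
\end{lemma}
\begin{proof}
By convexity, $x/(1+u(x)/h)\in\Omega_h$. Together with \eqref{eq:young}, this gives
\begin{equation}\label{eq:onesided}
h\,p^Tx\le h+z\quad\text{for }p\in\Omega_h^\circ,\q\qquad q^Ty\le h+z\quad\text{for }q\in\Omega_h,
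\end{equation}
where $\Omega_h^\circ$ is the polar body. Statement i) follows.

For ii), choose $p_1,\ldots,p_{2n}\in\Omega_h^\circ$ and $q_1,\ldots,q_{2n}\in\Omega_h$ with largest absolute determinants. By Cramer's rule, every element of $\Omega_h^\circ$ is a combination of the $p_i$ with coefficients in $[-1,1]$, and likewise for $\Omega_h$ and the $q_i$. Hence
\[
\|x\|_{K_h}=\max_{p\in\Omega_h^\circ}|p^Tx|\le\sum_i|p_i^Tx|,\qquad|y|_{Q_h^{-1}}\le C\max_{q\in\Omega_h}|q^Ty|\le C\sum_i|q_i^Ty|.
\]
Let $l_1,\ldots,l_{4n}$ be the functions $h\,p_i^Tx$ and $q_i^Ty$, and put $Z_h=\sum_j(2(h+z)-l_j)$. By \eqref{eq:onesided}, the $j$th summand is at least $h+z$ and at least $|l_j|$. The drift of $Z_h$ follows from \eqref{eq:drifts}.

For iii), apply Lem.~\ref{lem:bracket} at $x=0$ with $Z=Z_h$ and $H=16nh$ to the constant function $w=|\{p^Tx,q^Tx\}|=|p^TJq|$. By ii), we obtain
\[
w\le\frac Ch\,|p|_{P_h^{-1}}|q|_{P_h^{-1}}+\frac w2.
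\]
As $p$ and $q$ are arbitrary, \eqref{eq:dn} gives the claim.
\end{proof}

Lem.~\ref{lem:bracket} is useful only if the boundary term is under control, and at this stage $u$ could grow arbitrarily fast. We overcome this with difference quotients that include a small dilation.

\begin{proposition}\label{prop:growth}
We have $\|M\|\le C(1+z)^{3/4}$ on $\R^{2n}$.
\end{proposition}
\begin{proof}
For $e\in\R^{2n}$, $0<\lambda\le1/2$, and $\rho=1-\lambda$, put
\[
\phi_\pm(x)=u(\rho x\pm e)-\rho^2u(x),\qquad w=\phi_++\phi_-.
\]
By \eqref{eq:support}, $\calL\phi_\pm\ge0$. Convexity of $u$ gives
\begin{equation}\label{eq:phibounds}
-\lambda z\pm e^Ty\le\phi_\pm\le\lambda u+\lambda u(\pm e/\lambda).
\end{equation}
It also gives $u(\rho x)\le\rho u(x)$ and
\[
u(\rho x+e)+u(\rho x-e)-2u(\rho x)\le e^T\bigl(y(\rho x+e)-y(\rho x-e)\bigr)=\rho^{-1}e^T(\nabla\phi_+-\nabla\phi_-).
\]
In view of \eqref{eq:bracket}, we get
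\begin{equation}\label{eq:wbracket}
w\le2\lambda u+2|\{\xi_e,\phi_+\}|+2|\{\xi_e,\phi_-\}|.
\end{equation}

We first show that $u$ grows polynomially. Let $H$ be large, and let $S$ bring $P_H$ to the form \eqref{eq:will}. Let $s$ be a longest column of $S$, let $d$ be the associated symplectic eigenvalue, and put $G=|s|^2$ and $e=s/|s|$. Note that $G\ge1$ and $\|S^{-1}\|^2=\|S\|^2\le2nG$. Since $S^TJs$ is a signed coordinate vector belonging to the same $d$, we have
\[
|e|_{P_H}^2=\frac dG,\qquad|Je|_{P_H^{-1}}^2=\frac1{dG}.
\]
Choose $\lambda=\sqrt{2n}\,|e|_{P_H}$, so that $\pm e/\lambda\in\Omega_H$. By Lem.~\ref{lem:sections}(iii),
\[
\lambda\le C(GH)^{-1/2}\le\tfrac12,\qquad\|P_H\|\le CG/H.
\]
Take $h=H^{2/3}$ and $Z=Z_h$. On $\{Z<H\}$, \eqref{eq:young} gives $|e^Ty|\le2\lambda H$, and so $|\phi_\pm|\le3\lambda H\le3\lambda(H/h)Z$ by \eqref{eq:phibounds}. Since $K_h\subset K_H$, we also have $|\xi_e|\le|Je|_{P_H^{-1}}Z/h$. Lem.~\ref{lem:bracket} at $x=0$ now yields
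\[
c\le u(e)+u(-e)=w(0)\le C\Bigl(\lambda h+\frac H{hG}\Bigr)\log H\le C\Bigl(\frac{H^{1/6}}{G^{1/2}}+\frac{H^{1/3}}G\Bigr)\log H.
\]
This forces $G\le H^{1/2}$ for all large $H$, and thus $\|P_H\|\le CH^{-1/2}$. So $\Omega_H$ contains a ball of radius $cH^{1/4}$ about the origin. With Lem.~\ref{lem:sections}(i), we conclude that
\begin{equation}\label{eq:poly}
u(x)\le C(1+|x|^4),\qquad|y|\le C(1+z)^{3/4}.
\end{equation}

Next, let $|e|=\varepsilon\le1$ and $\lambda\in(0,1/2]$ be arbitrary, and put $b(h)=\max_{z\le h}w^+$. By \eqref{eq:phibounds} and \eqref{eq:poly},
\begin{equation}\label{eq:apriori}
b(h)\le2\lambda h+C\lambda^{-3}.
\end{equation}
Fix $L=3^8$. For $h\ge1$, take $Z=h+z$ and $H=Lh$. On $\{Z<H\}$ we have $|\xi_e|\le C\varepsilon Z$ by \eqref{eq:young}. Writing $\phi_\pm=w-\phi_\mp$ and using the lower bound in \eqref{eq:phibounds}, we also have
\[
|\phi_\pm|\le\bigl(b(Lh)+C\lambda h+C\varepsilon h^{3/4}\bigr)Z/h.
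\]
Lem.~\ref{lem:bracket}, applied at the points with $z\le h$, gives
\[
b(h)\le C(\lambda h+\varepsilon^2h^{3/4})+(C\varepsilon+2/L)\,b(Lh).
\]
For all sufficiently small $\varepsilon$, the factor in front of $b(Lh)$ is at most $3/L=L^{-7/8}$. We iterate $j$ times, use \eqref{eq:apriori}, and choose $\lambda=L^{-j/4}$ to obtain
\[
b(h)\le C\varepsilon^2h^{3/4}+C\lambda hL^{j/8}+CL^{-7j/8}\lambda^{-3}\le C\varepsilon^2h^{3/4}+ChL^{-j/8}.
\]
Letting $j\to\infty$ shows that $u(x+e)+u(x-e)-2u(x)\le C|e|^2h^{3/4}$ whenever $z(x)\le h$. It remains to let $e\to0$.
\end{proof}

\begin{proposition}\label{prop:bounded}
There are $\mu>0$ and $c_1\in(0,1]$ such that $M\preceq\mu I$ on $\R^{2n}$ and $-c_1\Omega_h\subset\Omega_h$ for all $h\ge1$.
\end{proposition}
\begin{proof}
Put $\omega(h)=\max_{z\le h}\tr M$. Given $h\ge1$, let $T$ and $T'$ be the matrices of Lem.~\ref{lem:matrix}(iii) for $P_h$ and $Q_h$. We derive a lower and an upper bound for $\|T\|$.

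By \eqref{eq:bracket} and $\|(T')^{-1}\|=\|T\|$,
\[
\tr M\le\|T\|^2\tr\bigl((T')^TMT'\bigr)=\|T\|^2\sum_i\{\xi_{e_i'},(e_i')^Ty\}.
\]
For $Z=h+z$, Lem.~\ref{lem:sections}(i) gives $|\xi_{e_i'}|\le|Je_i'|_{Q_h^{-1}}Z/h$ and $|(e_i')^Ty|\le C|e_i'|_{P_h}Z$. The product of the two coefficients is $C/h$. Thus Lem.~\ref{lem:bracket}, with $w=\tr M$ and $H=Lh$, yields
\begin{equation}\label{eq:lowerT}
\omega(h)\le C\|T\|^2\log L+\frac2L\,\omega(Lh)\qquad\text{for }L>2.
\end{equation}

Next, consider $w=\tr(T^TMT)=\sum_i\{\xi_{e_i},e_i^Ty\}$. It satisfies $w(0)\ge c\|T\|^2$ and $w\le\|T\|^2\tr M$. For $Z=Z_h$, Lem.~\ref{lem:sections}(ii) gives $|\xi_{e_i}|\le|Je_i|_{P_h^{-1}}Z/h$ and $|e_i^Ty|\le C|e_i|_{Q_h}Z$. Thus Lem.~\ref{lem:bracket}, at $x=0$ with $H=Rh$, yields
\begin{equation}\label{eq:upperT}
\|T\|^2\le C\log R+C\|T\|^2\,\frac{\omega(Rh)}R\qquad\text{for }R>8n.
\end{equation}

By Prop.~\ref{prop:growth}, $\omega(h)h^{-7/8}\to0$ as $h\to\infty$. Hence there are arbitrarily large $h$ such that $\omega(Rh)\le2R^{7/8}\omega(h)$ for all $R\ge1$. For these $h$, \eqref{eq:lowerT} with $L=8^8$ gives $\omega(h)\le C\|T\|^2$. On the other hand, \eqref{eq:upperT} with $R$ a large constant times $(1+\omega(h))^8$ gives $\|T\|^2\le C\log(2+\omega(h))$. Therefore
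\[
\omega(h)\le C\log(2+\omega(h))
\]
for arbitrarily large $h$. As $\omega$ is nondecreasing, it is bounded.

Now \eqref{eq:upperT} with a large fixed $R$ shows that $\|T\|\le C$ for all $h\ge1$, and so $\det P_h\le C\det Q_h$. Since $K_h\subset\hat K_h$, we have $Q_h\preceq CP_h$. These two facts imply $P_h\preceq CQ_h$, that is, $\hat K_h\subset CK_h$.
\end{proof}

A bound on $M$ does not make the equation uniformly elliptic, because small symplectic eigenvalues may still tend to zero at infinity. So a further argument is needed. Put
\[
m(e)=\sup_xe^TM(x)e,\qquad\ell(H)=\max_{x\in\Omega_H}|x|.
\]
The function $m$ is continuous, and $u(se)\le m(e)s^2/2$ for all $s\in\R$. For a reverse inequality, we start the process where $e^TMe$ is nearly maximal and push it in the direction $e$. The uncertainty inequality bounds the relative entropy of this push.

\begin{lemma}\label{lem:steer}
Given $\varepsilon\in(0,1)$ and $C_0>0$, there is $H_0$ with the following property. If $H\ge H_0$, $|e|=1$, $0<s\le\sigma\le\ell(H)$, and $s\,\ell(H)\le C_0H$, then
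\begin{equation}\label{eq:steer}
\frac{u(\sigma e)+u(-\sigma e)}2\ge m(e)\Bigl(\sigma s-\frac{s^2}2\Bigr)-2\varepsilon H-Cs\,\ell(H)\Bigl(\varepsilon+\frac{s^2}H\Bigr),
\end{equation}
where $C$ depends only on $\mu$.
\end{lemma}
\begin{proof}
Choose $\eta\in(0,1)$ so that $C_0^2/(8\varepsilon^2)+\log2\le\varepsilon\log(1/\eta)$.

We begin with the starting point. For a unit vector $e$ and $L=(2n\mu^2+1)/\varepsilon$, choose $x_0$ at which $\psi(x)=\|M(x)+Lee^T\|_F^2$ is within $\eta\varepsilon^2$ of its supremum, and put $M_0=M(x_0)$. Expanding $\psi$ shows that $e^TM_0e\ge m(e)-\varepsilon/2$. Moreover,
\[
\psi(x)-\psi(x_0)=2\tr\bigl((M_0+Lee^T)(M(x)-M_0)\bigr)+\|M(x)-M_0\|_F^2.
\]
The first term on the right is a bounded subsolution that vanishes at $x_0$. So, for the process started at $x_0$, optional stopping gives $\E\|M(x_{\tau'})-M_0\|_F^2\le\eta\varepsilon^2$ at every bounded stopping time $\tau'$. Consequently,
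\begin{equation}\label{eq:frozen}
m_0:=e^TM_0e\ge m(e)-\varepsilon,\qquad\PP\Bigl(\sup_{t\ge0}\|M(x_t)-M_0\|>\varepsilon\Bigr)\le\eta.
\end{equation}
The same $x_0$ satisfies \eqref{eq:frozen} for all unit vectors near $e$. By compactness, finitely many starting points serve for all unit vectors. Choose $H_0$ so that $z\le\varepsilon H_0$ at each of them.

Now let $H$, $e$, $s$, and $\sigma$ be as in the statement, and write $\ell=\ell(H)$. Define the clock $\theta_t=(\varepsilon H)^{-1}\int_0^t\alpha\,dr$, and let $\tau$ be the first time at which $\theta_t=1$ or $u(x_t)=H$. We change the measure so that $x_t$ acquires the drift $se\,d\theta_t$ up to time $\tau$. The Girsanov kernel is
\[
\vartheta=\frac{s\alpha}{\varepsilon H}\,(2A)^{-1/2}e\quad\text{if }\alpha>0,\qquad\vartheta=0\quad\text{if }\alpha=0.
\]
It is well defined, since $A$ is spd by \eqref{eq:unc} when $\alpha>0$. Taking $p=Je$ and $q=A^{-1}e$ in \eqref{eq:unc} gives $\alpha^2e^TA^{-1}e\le|Je|_A^2$, so that
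\[
|\vartheta|^2\le\frac{s^2}{2\varepsilon^2H^2}\,|Je|_A^2.
\]
In particular $\vartheta$ is bounded, and Girsanov's theorem applies up to time $\tau\wedge k$ for each $k$. Because $(Je)^Te=0$, the process $\xi_e(x_t)$ is still a martingale under the new measure. It is bounded by $\ell$ and has quadratic variation $2\int|Je|_A^2\,dt$. Hence the relative entropy, which is the expectation of $\frac12\int|\vartheta|^2dt$ under the new measure, is at most
\[
\frac{s^2\ell^2}{8\varepsilon^2H^2}\le\frac{C_0^2}{8\varepsilon^2}.
\]
The densities are therefore uniformly integrable in $k$. They define a probability measure $\QQ\ll\PP$ that has the required drift up to $\tau$ and obeys the same entropy bound. For any event $\mathcal E$, the quantity $\QQ(\mathcal E)\log(1/\PP(\mathcal E))$ is at most the relative entropy plus $\log2$. By \eqref{eq:frozen} and the choice of $\eta$, we obtain
\begin{equation}\label{eq:Qfrozen}
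\E_\QQ\sup_{t\le\tau}\|M(x_t)-M_0\|\le(1+\mu)\varepsilon.
\end{equation}

Under $\QQ$, the drift of $u(x_t)$ is $(\varepsilon H+s\,e^Ty)\,d\theta$. From $0\le u(x-y/\mu)\le u-|y|^2/(2\mu)$ we get $s\,e^Ty\le u+\mu s^2/2$. So $\exp(-\theta_t)\bigl(u(x_t)+\varepsilon H+\mu s^2/2\bigr)$ is a supermartingale up to $\tau$, and
\begin{equation}\label{eq:exit}
\QQ(\theta_\tau<1)\le C(\varepsilon+s^2/H).
\end{equation}

Finally, consider the process
\[
\Xi_t=\sigma e^Ty(x_t)-v(x_t)-s(1-\theta_t)\,e^TM_0x_t,
\]
which is bounded up to $\tau$. Since $\nabla v=Mx$, its drift under $\QQ$ is
\[
\Bigl[m_0\bigl(\sigma s-s^2(1-\theta)\bigr)+s(\sigma e-x)^T(M-M_0)e-\varepsilon H\Bigr]d\theta.
\]
The first term is nonnegative, and its integral is $m_0(\sigma s-s^2/2)$ on $\{\theta_\tau=1\}$. By \eqref{eq:young}, $\Xi_\tau\le u(\sigma e)+\mu s\ell(1-\theta_\tau)$. Taking expectations and using \eqref{eq:frozen}, \eqref{eq:Qfrozen}, and \eqref{eq:exit}, we arrive at
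\[
u(\sigma e)\ge e^T\bigl(\sigma y(x_0)-sM_0x_0\bigr)+m(e)\Bigl(\sigma s-\frac{s^2}2\Bigr)-2\varepsilon H-Cs\ell\Bigl(\varepsilon+\frac{s^2}H\Bigr).
\]
The same holds for $-e$ with the same $x_0$. The first term on the right cancels when we average the two inequalities.
\end{proof}

\begin{proposition}\label{prop:asymp}
As $s\to\infty$, we have $u(se)/s^2\to m(e)/2$ uniformly over unit vectors $e$.
\end{proposition}
\begin{proof}
We first claim that $\ell(H)\le C\sqrt H$ for $H\ge1$. Otherwise $\ell(H)^2/H\to\infty$ along a sequence $H\to\infty$. Choose a unit vector $e$ with $\ell(H)e\in\Omega_H$, and put $\sigma=c_1\ell(H)$ and $s=C_0H/\ell(H)$. Then $s/\sigma\to0$ and $s^2/H\to0$. By Prop.~\ref{prop:bounded}, the left-hand side of \eqref{eq:steer} is at most $H$. Dividing by $H$ and passing to the limit gives
\[
1\ge c_1C_0\,\lambda_{\min}(M(0))-2\varepsilon-CC_0\varepsilon.
\]
This fails if we first choose $C_0$ large and then $\varepsilon$ small. The claim follows.

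Now fix $C_0$ with $\ell(H)\le C_0\sqrt H$ for $H\ge1$, and note that $\ell(H)\ge\sqrt{2H/\mu}$. For small $\delta>0$, apply Lem.~\ref{lem:steer} with $s=\sigma=\delta\sqrt H$ and $\varepsilon=\delta^3$. We obtain
\[
\frac{u(se)+u(-se)}{2s^2}\ge\frac{m(e)}2-C\delta
\]
for all large $s$ and all unit vectors $e$. Since $u(\pm se)\le m(e)s^2/2$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $\mathcal C$ be the convex hull of all the matrices $M(x)$, and let $\bar M$ be a point of its relative interior. Since $\mathcal C\subset\SPSD(2n)$ contains the spd matrix $M(0)$, the matrix $\bar M$ is spd. Also, $e^T\bar Me\le m(e)$ for all $e$. By Prop.~\ref{prop:asymp}, for $0<\varepsilon<1$ the function $u(x)-\frac{1-\varepsilon}2x^T\bar Mx$ tends to $+\infty$ at infinity. It therefore has a minimizer $x^\varepsilon$, and $M(x^\varepsilon)\succeq(1-\varepsilon)\bar M$.

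Take $A_\varepsilon\in\calA(x^\varepsilon)$ and $\alpha_\varepsilon=\tr(A_\varepsilon M(x^\varepsilon))$, and let $(\bar A,\bar\alpha)$ be a limit point of these pairs as $\varepsilon\to0$. Then $\tr\bar A=1$, the pair satisfies \eqref{eq:support} and \eqref{eq:unc}, and
\[
\tr(\bar AM(x))\ge\bar\alpha\ge\tr(\bar A\bar M)>0\qquad\text{for all }x.
\]
As $\bar\alpha>0$, \eqref{eq:unc} shows that $\bar A$ is spd. The linear function $\tr(\bar A\,\cdot)$ attains its minimum over $\mathcal C$ at a relative interior point, so it is constant on $\mathcal C$. Thus $u$ solves $\tr(\bar A\nabla^2u)=\bar\alpha$, which is Poisson's equation after a linear change of variables. Its second derivatives are then bounded harmonic functions on $\R^{2n}$, and hence constant.
\end{proof}

We now return to the Brockett cost.

\begin{corollary}\label{cor:brockett}
Let $u\in C^2(\R^{2n})$ be convex, with a Hessian that is positive definite at one point. Then $u$ is a quadratic polynomial under each of the following conditions.
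\begin{itemize}
\item[i)] $\calB_\nu(\nabla^2u)$ is constant, where $k=n$ and $0<\nu_1\le\cdots\le\nu_n$.
\item[ii)] $f(d_1(\nabla^2u),\ldots,d_n(\nabla^2u))=\gamma$, where $f$ is as in Lem.~\ref{lem:matrix}(i) and the set $\{f\le\gamma\}$ is bounded.
\end{itemize}
\end{corollary}
\begin{proof}
Both operators are concave, by Thm.~\ref{thm:son} and Lem.~\ref{lem:matrix}(i). Condition \eqref{eq:cond} holds in case i) because $\calB_\nu\ge\nu_1d_n$, and in case ii) by assumption.
\end{proof}

Duality gives some equations whose sublevel sets are unbounded.

\begin{corollary}\label{cor:power}
Let $0<|p|\le1$. If $u\in C^2(\R^{2n})$ has an spd Hessian everywhere and $\sum_{j=1}^nd_j(\nabla^2u)^p$ is constant, then $u$ is a quadratic polynomial.
\end{corollary}
\begin{proof}
For $p>0$, this is Cor.~\ref{cor:brockett}(ii). Let $p<0$, so that $d_1(\nabla^2u)\ge c>0$. The symplectic eigenvalues of $M^{-1}$ are the reciprocals of those of $M$. So \eqref{eq:dn}, applied to $M^{-1}$, gives $u_{ee}\,u_{e'e'}\ge c^2$ for every unit vector $e$ and $e'=Je$, where subscripts denote directional derivatives.

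We claim that $u(te)/t\to\infty$ as $t\to\infty$. Suppose instead that the limit $a$ is finite. By convexity, $u(x+te)=at+o(t)$ for each fixed $x$, and $u_e\le a$ everywhere. On the rectangle $\Pi=\{te+re':0\le t\le L,\ |r|\le1\}$, this gives $\int_\Pi u_{ee}\le C$. Convexity in $r$ also gives
\[
\int_{-1}^1u_{e'e'}(te+re')\,dr\le\sum_\pm\bigl(u(te\pm2e')-u(te\pm e')\bigr)=o(t),
\]
so $\int_\Pi u_{e'e'}=o(L^2)$. The Cauchy--Schwarz inequality now yields $(2cL)^2\le o(L^2)$, a contradiction.

Hence the Legendre transform $u^*$ is finite on $\R^{2n}$ \cite[Cor.~13.3.1]{Roc70}, and $\nabla u$ is a $C^1$ diffeomorphism of $\R^{2n}$. So $u^*\in C^2$ and $\nabla^2u^*(\nabla u)=(\nabla^2u)^{-1}$. Thus $u^*$ satisfies the hypothesis with exponent $-p$. It is therefore quadratic, and so is $u$.
\end{proof}

\begin{remark}\label{rem:sharp}
Let $n\ge2$. Each of the following nonquadratic convex functions violates exactly one hypothesis of Thm.~\ref{thm:main}.
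\begin{itemize}
\item[i)] The Hessian of $\frac12|x|^2+\exp(x_n)$ is spd, with symplectic eigenvalues $1,\ldots,1,(1+\exp(x_n))^{1/2}$. So this function solves \eqref{eq:brockettPDE} for every $k<n$. Here \eqref{eq:cond} fails.
\item[ii)] The Hessian of $\frac12\sum_{j<n}(x_j^2+x_{n+j}^2)+\exp(x_n)$ has the constant symplectic eigenvalues $0,1,\ldots,1$. So this function solves \eqref{eq:brockettPDE} with $k=n$. Here the Hessian is singular everywhere.
\item[iii)] The function $\frac12(|x|^2-x_n^2)+(1+x_n^2)^{1/2}$ has an spd Hessian and solves $d_n(\nabla^2u)=1$. Here the operator is not concave.
\end{itemize}
\end{remark}

\begin{remark}
Thm.~\ref{thm:main} also applies when the infimum in \eqref{eq:brockett}, with $k=n$ and positive weights, is taken over any nonempty set of symplectic matrices. The resulting operator is concave and at least $\calB_\nu$. For example, diagonal symplectic matrices and unit weights lead to the equation
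\[
\sum_{j=1}^n\bigl(u_{x_jx_j}\,u_{x_{n+j}x_{n+j}}\bigr)^{1/2}=1.
\]
For $n=1$, Mooney and Savin \cite{MooS19} constructed nonquadratic entire solutions of this equation. In contrast, in every dimension, its convex entire $C^2$ solutions with an spd Hessian at one point are quadratic.
\end{remark}

\section{Conclusion}\label{sec:concl}
We viewed the minimal value of the Brockett cost function as an elliptic operator and proved a Liouville theorem for it. With $n$ positive weights, every convex entire $C^2$ solution is quadratic or has a singular Hessian at every point, and this fails with fewer weights. The proof uses only concavity and the bound \eqref{eq:cond}, so it covers a large class of equations that are not uniformly elliptic. We did not treat weak solutions, interior regularity on bounded domains, or the classification of the solutions with $\det\nabla^2u\equiv0$.

\begin{thebibliography}{99}\small
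\bibitem{ArnTW06} M.~Arnaudon, A.~Thalmaier, and F.-Y.~Wang, \emph{Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below}, Bull. Sci. Math., 130 (2006), pp.~223--233.
\bibitem{BaoCGJ03} J.~Bao, J.~Chen, B.~Guan, and M.~Ji, \emph{Liouville property and regularity of a Hessian quotient equation}, Amer. J. Math., 125 (2003), pp.~301--316.
\bibitem{BhatJ15} R.~Bhatia and T.~Jain, \emph{On symplectic eigenvalues of positive definite matrices}, J. Math. Phys., 56 (2015), 112201.
\bibitem{CafC95} L.~A.~Caffarelli and X.~Cabr\'e, \emph{Fully Nonlinear Elliptic Equations}, AMS, Providence, RI, 1995.
\bibitem{Cal58} E.~Calabi, \emph{Improper affine hyperspheres of convex type and a generalization of a theorem by K.~J\"orgens}, Michigan Math. J., 5 (1958), pp.~105--126.
\bibitem{ChaY10} S.-Y.~A.~Chang and Y.~Yuan, \emph{A Liouville problem for the sigma-2 equation}, Discrete Contin. Dyn. Syst., 28 (2010), pp.~659--664.
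\bibitem{Gav77} B.~Gaveau, \emph{M\'ethodes de contr\^ole optimal en analyse complexe. I}, J. Funct. Anal., 25 (1977), pp.~391--411.
\bibitem{Hiro06} T.~Hiroshima, \emph{Additivity and multiplicativity properties of some Gaussian channels for Gaussian inputs}, Phys. Rev. A, 73 (2006), 012330.
\bibitem{Jor54} K.~J\"orgens, \emph{\"Uber die L\"osungen der Differentialgleichung $rt-s^2=1$}, Math. Ann., 127 (1954), pp.~130--134.
\bibitem{JosX01} J.~Jost and Y.~L.~Xin, \emph{Some aspects of the global geometry of entire space-like submanifolds}, Results Math., 40 (2001), pp.~233--245.
\bibitem{KarS91} I.~Karatzas and S.~E.~Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, New York, 1991.
\bibitem{Kry80} N.~V.~Krylov, \emph{Controlled Diffusion Processes}, Springer, New York, 1980.
\bibitem{LianL24} X.~Liang and R.-C.~Li, \emph{On generalizing trace minimization principles, II}, Linear Algebra Appl., 687 (2024), pp.~8--37.
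\bibitem{MooS19} C.~Mooney and O.~Savin, \emph{Regularity results for the equation $u_{11}u_{22}=1$}, Discrete Contin. Dyn. Syst., 39 (2019), pp.~6865--6876.
\bibitem{Pog72} A.~V.~Pogorelov, \emph{On the improper convex affine hyperspheres}, Geom. Dedicata, 1 (1972), pp.~33--46.
\bibitem{Roc70} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, Princeton, NJ, 1970.
\bibitem{Son25} N.~T.~Son, \emph{Brockett cost function for symplectic eigenvalues}, arXiv:2506.07560, 2025.
\bibitem{SonAGS21} N.~T.~Son, P.-A.~Absil, B.~Gao, and T.~Stykel, \emph{Computing symplectic eigenpairs of symmetric positive-definite matrices via trace minimization and Riemannian optimization}, SIAM J. Matrix Anal. Appl., 42 (2021), pp.~1732--1757.
\bibitem{SonSt22} N.~T.~Son and T.~Stykel, \emph{Symplectic eigenvalues of positive-semidefinite matrices and the trace minimization theorem}, Electron. J. Linear Algebra, 38 (2022), pp.~607--616.
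\bibitem{WangXL26} J.~Wang, N.~Xiao, and X.~Liu, \emph{Exact quadratic penalty function for symplectic eigenvalue problem}, arXiv:2604.19229, 2026.
\bibitem{Will36} J.~Williamson, \emph{On the algebraic problem concerning the normal forms of linear dynamical systems}, Amer. J. Math., 58 (1936), pp.~141--163.
\end{thebibliography}

\end{document}
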